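# Backtracking Through Protocol Deviations: The Number of Sequential Regressions Needed for Continuous-Time Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential regression estimators of the risk under sustained treatment fit one regression per time point. Ohlendorff, Munch and Gerds reduce this to one regression per event, but a health record can contain very many events. We ask how many regressions are necessary. We allow any deterministic procedure that learns about the data through regressions of bounded responses on the history, each accurate to a fixed power of the target error $\varepsilon$. With bounded inverse probability weights and no bound on the number of events, the answer is

$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

If the weights only have bounded variance, the answer is of order $\log(1/\varepsilon)$. The upper bounds come from backtracking through the number of times that the intervention overrules a treatment decision or prevents censoring. The lower bounds hold for the number of rounds, even when each round contains many regressions. We also show that the shorter recursion can estimate the risk at rate $n^{-1/2+o(1)}$ where correctly specified event-by-event regression diverges.

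**Keywords** continuous-time causal inference · iterative conditional expectations · protocol deviations · oracle complexity

## 1 Introduction

The risk of an outcome under sustained treatment is commonly computed by iterated regression (Bang & Robins (2005)). The predictions from each regression become the responses of the next. The length of this chain determines how many fits must be run in sequence, and how often an error can be amplified.

In continuous time, Rytgaard et al. (2022) regress back through all event times in the sample. Ohlendorff et al. (n.d.) regress back through the event number, which shortens the chain to the maximal number $K$ of events per subject. This can still be too long. In their registry application, treatment is enforced only during the first 20 registrations, for computational reasons. Their work raises the question of how short the chain can be made.

In this paper we answer that question. Call a deviation from the regime or a censoring event an *interruption*. An uninterrupted subject needs no predicted response, however many events the record contains. We therefore index the recursion by the number of interruptions that the intervention has to undo. This count is not observed, but if the weights are at most $1/\eta$, it is dominated by a Poisson variable with mean $\log(1/\eta)$. For $\eta=1/5$, six regressions and one average leave a truncation error below $0.001$, whatever the value of $K$.

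Our main result is that this recursion is asymptotically optimal, including the leading constant. Competing procedures may use arbitrary nonlinear functions of the record and of all earlier fits as responses. We know of no earlier lower bound of this kind for the g-formula.

The update itself has precedents. Repeated imputation of incomplete responses goes back to Efron (1967) and Buckley & James (1979), and is used with survival trees by Zhu & Kosorok (2012). In discrete time without censoring, our update is the tree backup of Precup et al. (2000) for a deterministic target policy. Munos et al. (2016) prove geometric contraction for such operators under discounting. We use no discounting, and bound the error by moments of the weights. The resulting factorial rate is familiar from Picard iteration for Volterra equations.

The lower bound uses a regression version of the statistical query model (Kearns (1998)) and an adversary that builds the distribution while answering (Nemirovski & Yudin (1983)). Hoover & Keisler (1984) showed that more deeply nested conditional expectations can distinguish more filtered processes, and their idea motivates our construction. Exponential loss in the horizon despite correct specification is known in reinforcement learning (Wang et al. (2021); Jia et al. (2024)). We give an example for event-indexed regression with at most one visit per subject.

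Section 2 fixes the notation, and Section 3 gives the recursion. Section 4 shows that it is optimal. Section 5 treats estimation from a sample. All proofs are in the appendices.

## 2 Setting and Notation

We use the setting of Ohlendorff et al. (n.d.). A record $O\sim P$ on $[0,\tau]$ consists of baseline values $(L(0),A(0))$ and at most $K$ events at times $T_{(1)}<T_{(2)}<\dots$. An event is a visit ($a$), a covariate measurement ($\ell$), the outcome ($y$), a competing event ($d$) or censoring ($c$). The last three end the record. Let $(\mathcal F_t)$ be the natural filtration, and let $Y$ indicate that the outcome occurs by time $\tau$.

Treatment $A\in\{0,1\}$ is decided at baseline and at visits. If event $k$ carries a decision, $H_k$ denotes the history just before that decision, and $\pi_k$ is the probability of $A=1$ given $H_k$. We assume that the censoring compensator $\Lambda^c$ is continuous.

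Let $P^g$ be the law obtained by setting every $\pi_k$ to one and $\Lambda^c$ to zero, keeping the other hazards and mark distributions. The target parameter is

$$\Psi(P)=\mathbb E_{P^g}[Y].$$

For its causal interpretation, see Ohlendorff et al. (2026) and Ryalen et al. (2026).

Let $\sigma$ be the time of the first interruption, that is, of the first decision $A=0$ or of censoring. Put $\sigma=\infty$ if there is none. Along a path $X\sim P^g$, define

$$S(t)=e^{-\Lambda^c(t)}\prod_{\text{decisions }k\text{ in }[0,t]}\pi_k .$$

We assume $S(\tau)>0$ $P^g$-almost surely. Then $dP^g=W\,dP$ with $W=\mathbb 1\{\sigma=\infty\}/S(\tau)$. For $0<\eta<1$, $p\ge2$ and $C>1$, we consider the models

$$\mathcal M_\eta=\{P:W\le1/\eta\},\qquad \mathcal M_{p,C}=\{P:\mathbb E_P[W^p]\le C\}.$$

Throughout, $\lambda=\log(1/\eta)$.

A *prediction process* is a measurable function $q(t)=q(t,X_{[0,t]})\in[0,1]$ of an uninterrupted history. For an interrupted subject, $q(\sigma)$ is evaluated with the interruption undone: the last decision is set to one, or the censoring event is deleted. We measure errors by

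$$\|e\|_*^2=\mathbb E_P\Big[\sup_{t\le\tau,\ t<\sigma}e(t)^2\Big],$$

where an empty supremum is zero.

## 3 Iterative representation by the number of interruptions

For a prediction process $q$, define the response

$$Z_q=Y\,\mathbb 1\{\sigma=\infty\}+q(\sigma)\,\mathbb 1\{\sigma<\infty\}.$$

Let $(\mathcal Tq)(t)=\mathbb E_P[Z_q\mid\mathcal F_t]$ on $\{\sigma>t\}$ be its regression among the subjects who are still uninterrupted. Set

$$Q^{(0)}=\tfrac12,\qquad Q^{(j)}=\mathcal TQ^{(j-1)},\qquad \Psi_r=\mathbb E_P[Z_{Q^{(r-1)}}].$$

To interpret these quantities, draw $X\sim P^g$. Given $X$, flag each decision independently with probability $1-\pi_k$, and add flags from an independent Poisson process with mean measure $d\Lambda^c$. The flags are the interruptions that the intervention prevents. Let $D$ be their total number and $D_t$ the number strictly after $t$.

Write $\mathsf P$ and $\mathsf E$ for probability and expectation in this construction, and $\mathsf E_t$ for expectation given the history $X_{[0,t]}$. At non-terminal event times, $Q(t)=\mathsf E_t[Y]$ gives the regressions $\bar Q^g_{k,\tau}$ of Ohlendorff et al. (n.d.) along treated histories.

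**Theorem 1:** For every $r\ge1$,

$$Q^{(r)}(t)=\mathsf E_t\big[Y\mathbb 1\{D_t<r\}+\tfrac12\mathbb 1\{D_t\ge r\}\big],\qquad 
\Psi_r=\mathsf E\big[Y\mathbb 1\{D<r\}+\tfrac12\mathbb 1\{D\ge r\}\big]. \tag{3.1}$$

Moreover, $\mathsf E[p^D]\le\mathbb E_P[W^p]$ for all $p\ge1$, and

$$|\Psi_r-\Psi|\le\frac{\lambda^r}{2\,r!}\ \text{ on }\mathcal M_\eta,\qquad |\Psi_r-\Psi|\le\frac{C}{2p^{r}}\ \text{ on }\mathcal M_{p,C}.$$

*Proof:* See Appendix A.1. □

Truncating by event number has no such guarantee. Suppose that the only visit is event $k+1$, that its propensity is $\eta$, and that $Y$ equals the treatment given there. Enforcing treatment during the first $k$ events then gives risk $\eta$, whereas $\Psi=1$.

**Algorithm 1 (Interruption-indexed regression):**

Input: the data and a number $r$. Output: an estimate $\hat\Psi$.

1. Set $\hat Q^{(0)}=1/2$.
2. For $j=1,\dots,r-1$:

   a. Give each subject the response $\hat Z^{(j)}=Z_{\hat Q^{(j-1)}}$.

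   b. Regress this response on the histories at times $t<\sigma$, obtaining a prediction process $\hat Q^{(j)}$.
3. Return the average of $\hat Z^{(r)}=Z_{\hat Q^{(r-1)}}$.

Step 2b is a dynamic prediction problem with one fully observed response per subject, as can be fitted by landmarking (van Houwelingen (2007)). The algorithm uses neither treatment weights nor censoring weights.

**Theorem 2 (Propagation of errors):** Suppose that $\|\hat Q^{(j)}-\mathcal T\hat Q^{(j-1)}\|_*\le\delta$ for $1\le j<r$, and that $|\hat\Psi-\mathbb E_P[\hat Z^{(r)}]|\le\delta$. Fitted functions are held fixed in these expectations. Then

$$|\hat\Psi-\Psi|\le
\begin{cases}
\dfrac{\lambda^r}{2\,r!}+\Big(1+\dfrac{\lambda}{\sqrt\eta}\Big)\delta&\text{on }\mathcal M_\eta,\\[2ex]
\dfrac{C}{2p^r}+rC^{1/p}\delta&\text{on }\mathcal M_{p,C}.
\end{cases}$$

*Proof:* See Appendix A.2. □

## 4 The number of regressions that are necessary

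A *response* is any measurable function $Z(O)\in[0,1]$. Its *regression* $\mu_Z$ consists of the mean $\mathbb E_P[Z]$, the process $\mathbb E_P[Z\mid\mathcal F_t]$, and the pre-decision values $\mathbb E_P[Z\mid H_k]$. An *answer* is a $[0,1]$-valued function $\hat\mu$ of the history. It is *$\delta$-valid* if

$$\mathbb E_P\big[\sup|\hat\mu-\mu_Z|^2\big]\le\delta^2,$$

where the supremum runs over all histories along the record, including the empty one.

A *procedure* works in rounds. In each round it submits finitely many responses and receives an answer to each, as a whole function. Its responses and its final output are arbitrary deterministic functions of the earlier answers. It may know $K$ and the model. It has *error at most $\varepsilon$* if its output is within $\varepsilon$ of $\Psi(P)$ for every $P$ in the model with at most $K$ events and all $\delta$-valid answers.

For example, without censoring, event-indexed regression uses about $K$ responses in as many rounds. Inverse probability weighting with one propensity regression per event uses about $K$ responses in two rounds. Algorithm 1 uses $r$ responses in $r$ rounds.

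Some tolerance is needed to make the question meaningful. Without censoring, the exact regression of $\mathbb 1\{\sigma=\infty\}$ reveals every $\pi_k$ as the ratio of its values before and after decision $k$. With approximate answers, the errors in these ratios can accumulate over the $K$ events.

**Theorem 3 (Lower bound):** There is a universal constant $c_0$ with the following property. Consider a procedure with at most $r\ge1$ rounds and at most $N\ge1$ responses in total. Let

$$0<\delta<1,\qquad K\ge\Big(\frac{r+1}{\delta}\Big)^{c_0N},\qquad J=6\big\lceil r+5+2\log_2(1/\delta)\big\rceil .$$

Then there are two uncensored laws $P_+,P_-\in\mathcal M_\eta$ with at most $K$ events, and one sequence of answers that is $\delta$-valid for both, such that

$$\Psi(P_+)-\Psi(P_-)\ge\min\{1/3,\lambda/J\}^{r+1}-\delta^2/16. \tag{4.1}$$

The same holds in $\mathcal M_{p,C}$ with

$$\Psi(P_+)-\Psi(P_-)\ge\min\{1,C-1\}\,(8p)^{-(r+1)}-\delta^2/16. \tag{4.2}$$

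*Proof:* See Appendix B.1. □

The two laws have a binary covariate and fixed event times, so the bound also applies in discrete time. They consist of $r+1$ stages. In each stage, the intervention increases the proportion of subjects who leave the stage late. A regression can reveal whether leaving late is harmful only after the prognosis in the following stage has been learned. Each round therefore uncovers at most one stage.

Fix $\kappa>1$ and put $\delta=\varepsilon^\kappa$. Let $N^*(\varepsilon)$ be the least number of responses with which error at most $\varepsilon$ can be achieved for every $K$. Let $r^*(\varepsilon)\le N^*(\varepsilon)$ be the least number of rounds, when the number of responses may be arbitrarily large but must be bounded in $K$.

**Theorem 4 (Optimal number of regressions):** Let $\varepsilon\to0$. In $\mathcal M_\eta$,

$$r^*(\varepsilon)\sim N^*(\varepsilon)\sim\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

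In $\mathcal M_{p,C}$,

$$\frac{\log(1/\varepsilon)}{\log(8p)}-O(1)\le r^*(\varepsilon)\le N^*(\varepsilon)\le\frac{\log(1/\varepsilon)}{\log p}+O(1).$$

Algorithm 1 attains both upper bounds.

*Proof:* See Appendix B.2. □

Thus, with bounded weights, neither nonlinear responses nor parallel regressions improve on Algorithm 1 to first order.

## 5 Estimation

We now observe $n$ independent records, with empirical measure $\mathbb P_n$. We implement step 2b by pairwise comparisons, in the spirit of Birgé (2006). This shows that accuracy in $\|\cdot\|_*$ can be achieved with no direct dependence on $K$.

Let $\mathcal Q$ be a finite class of prediction processes with right-continuous paths. For $q,q'\in\mathcal Q$, let $M=\sup_{t<\sigma}|q'(t)-q(t)|$. For $0<x<M$, put

$$\rho_x=\inf\{t<\sigma:|q'(t)-q(t)|>x\},\qquad s_x=\operatorname{sign}\{q'(\rho_x)-q(\rho_x)\}.$$

Define

$$\Gamma_{q,q'}(Z)=\int_0^M s_x\{Z-q(\rho_x)\}\,dx-\frac{M^2}{4},\qquad 
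\hat Q^{(j)}\in\operatorname*{arg\,min}_{q\in\mathcal Q}\max_{q'\in\mathcal Q}\mathbb P_n\Gamma_{q,q'}(\hat Z^{(j)}). \tag{5.1}$$

**Theorem 5:** Let $P\in\mathcal M_\eta$ and $0<\nu<1$. Suppose that each of $Q^{(1)},\dots,Q^{(r-1)}$ is within $\zeta$ of $\mathcal Q$ in $\|\cdot\|_*$. With probability at least $1-\nu$, Algorithm 1 with (5.1) satisfies

$$|\hat\Psi-\Psi|\le\frac{\lambda^r}{2\,r!}+c_1\Big(\frac{8}{\sqrt\eta}\Big)^r\left\{\sqrt{\frac{\log(2|\mathcal Q|/\nu)}{n}}+\zeta\right\},$$

where $c_1$ is universal. In particular, take $r=\lceil\log n/\log\log n\rceil$. If $\log|\mathcal Q|\le n^{o(1)}$ and $\zeta\le n^{-1/2}$, the error is at most $n^{-1/2+o(1)}$ with probability tending to one, uniformly in $K$.

*Proof:* See Appendix C.1. □

The class need not contain the regressions of the estimated responses. Each fit may then amplify the previous error by a constant factor, which costs only $n^{o(1)}$ over $o(\log n)$ rounds. Over $K$ rounds, such amplification can destroy consistency.

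**Theorem 6:** For every $\eta\in(0,1)$ there are uncensored laws $P_n\in\mathcal M_\eta$, with $O(\log n)$ events and at most one visit per subject, for which the following hold.

1. The linear models $\bar Q^g_{k,\tau}=\frac12+\theta_{k,A(T_{(k)})}L(T_{(k)})$ are correctly specified, but the event-indexed least squares estimator, without debiasing, diverges in probability.
2. Algorithm 1 with (5.1), applied to a finite grid in the same models, has error at most $n^{-1/2+o(1)}$ with probability tending to one.

*Proof:* See Appendix C.2. □

## 6 Discussion

The number of sequential regressions needed is governed by the accuracy sought and the size of the weights. It stays bounded as records grow longer. Algorithm 1 also approximates $Q(t)$ between events. This is the function required by the censoring martingale term of the efficient influence function, which Ohlendorff et al. (n.d.) omit in their implementation. We have not studied the corresponding one-step estimator.

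The results have several limits. We count responses and rounds, not arithmetic operations, and each regression uses histories from all times. The functions $Q^{(j)}$ depend on the treatment and censoring mechanisms, so modeling them is a different assumption from modeling $\bar Q^g_{k,\tau}$. The lower bound concerns deterministic procedures and very long records. It does not cover a pooled hazard model that estimates small deviation probabilities with small relative error. Finally, the exact constant in $\mathcal M_{p,C}$ remains open.

## Bibliography

Bang, H., & Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics*, 61, 962–973.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré (B)*, 42, 273–325.

Buckley, J., & James, I. (1979). Linear regression with censored data. *Biometrika*, 66, 429–436.

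Efron, B. (1967). The two sample problem with censored data. *Proceedings of the Fifth Berkeley Symposium*, 4, 831–853.

Hoover, D. N., & Keisler, H. J. (1984). Adapted probability distributions. *Transactions of the American Mathematical Society*, 286, 159–201.

Jia, Z., Rakhlin, A., Sekhari, A., & Wei, C.-Y. (2024). Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 983–1006.

Last, G., & Brandt, A. (1995). *Marked Point Processes on the Real Line*. Springer.

Munos, R., Stepleton, T., Harutyunyan, A., & Bellemare, M. G. (2016). Safe and efficient off-policy reinforcement learning. *Advances in Neural Information Processing Systems*, 29.

Nemirovski, A. S., & Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

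Ohlendorff, J. S., Munch, A., & Gerds, T. A. (n.d.). Sequential regressions for efficient continuous-time causal inference with treatment-assigned-at-visit interventions. Manuscript.

Ohlendorff, J. S., Røysland, K., Munch, A., & Gerds, T. A. (2026). Identification of causal effects under treatment-assigned-at-visit interventions in continuous time. arXiv:2612.07370.

Precup, D., Sutton, R. S., & Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *International Conference on Machine Learning*.

Ryalen, P. C., Stensrud, M. J., & Røysland, K. (2026). On causal inference with marked point process data. arXiv:2604.12977.

Rytgaard, H. C., Gerds, T. A., & van der Laan, M. J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. *The Annals of Statistics*, 50, 2469–2491.

van Houwelingen, H. C. (2007). Dynamic prediction by landmarking in event history analysis. *Scandinavian Journal of Statistics*, 34, 70–85.

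Wang, R., Foster, D. P., & Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? *International Conference on Learning Representations*.

Zhu, R., & Kosorok, M. R. (2012). Recursively imputed survival trees. *Journal of the American Statistical Association*, 107, 331–340.

## APPENDIX A

### A.1 Proof of Theorem 1

We use a standard fact about non-explosive marked point processes (Last & Brandt (1995)). The initial law and the compensator determine the law up to any stopping time. Given the past at a stopping time, the future is generated by the same compensator started from that past.

**Lemma 1:**

1. Stop $X$ at its first flag and record the flag as an interruption. The result has the law of $O$ stopped at $\sigma$.
2. Given the path and the flags up to a stopping time $\rho$, the law of their future depends only on $(\rho,X_{[0,\rho]})$.
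3. Given $X$, the count $D$ is stochastically dominated by a Poisson variable with mean $-\log S(\tau)$.

*Proof:* The law of the flags in $[0,t]$ depends on $X$ only through $X_{[0,t]}$. Hence the flagged path can be generated forward in time as a marked point process. The events of $X$ keep their $P^g$ hazards and mark distributions, a decision is flagged with probability $1-\pi_k$, and censoring flags have compensator $\Lambda^c$. Continuity of $\Lambda^c$ excludes ties. Until the first flag, these are the characteristics of $O$, which gives part 1. They do not depend on earlier flags, which gives part 2.

A Bernoulli variable with mean $1-\pi_k$ has the law of $\min\{1,V\}$, where $V$ is Poisson with mean $-\log\pi_k$. Summing over the decisions and adding the censoring flags gives part 3. □

Let $\sigma^t$ be the first flag after $t$, and let $\sigma_i$ be the $i$th flag overall. By parts 1 and 2,

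$$(\mathcal Tq)(t)=\mathsf E_t\big[Y\mathbb 1\{D_t=0\}+q(\sigma^t)\mathbb 1\{D_t>0\}\big], \tag{A.1}$$

$$\mathbb E_P[Z_q]=\mathsf E\big[Y\mathbb 1\{D=0\}+q(\sigma_1)\mathbb 1\{D>0\}\big]. \tag{A.2}$$

We always use version (A.1) of the regression, which is also valid at stopping times.

The first identity in (3.1) holds for $r=0$. Suppose that it holds for $r-1$, and insert it in (A.1) and (A.2). We have $D_t=1+D_{\sigma^t}$ on $\{D_t>0\}$ and $D=1+D_{\sigma_1}$ on $\{D>0\}$. Part 2, applied at $\sigma^t$ and at $\sigma_1$, now gives both identities for $r$.

It follows that $|\Psi_r-\Psi|\le\frac12\mathsf P(D\ge r)$. On $\mathcal M_\eta$, part 3 bounds $\mathsf P(D\ge r)$ by the tail of a Poisson variable $V$ with mean $\lambda$. This tail is at most $\mathsf E\binom Vr=\lambda^r/r!$. In general, part 3 gives

$$\mathsf E[p^D]\le\mathsf E[S(\tau)^{-(p-1)}]=\mathbb E_P[W^p].$$

Markov's inequality completes the proof. □

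### A.2 Proof of Theorem 2

Put $e_j=\hat Q^{(j)}-\mathcal T\hat Q^{(j-1)}$. By (A.1),

$$(\hat Q^{(j)}-Q^{(j)})(t)=e_j(t)+\mathsf E_t\big[(\hat Q^{(j-1)}-Q^{(j-1)})(\sigma^t)\,\mathbb 1\{D_t>0\}\big].$$

Starting from (A.2) and iterating, we obtain

$$\mathbb E_P[\hat Z^{(r)}]-\Psi_r=\sum_{i=1}^{r-1}\mathsf E\big[e_{r-i}(\sigma_i)\mathbb 1\{D\ge i\}\big].$$

The $i$th term has absolute value at most $\mathsf E[\sup_t|e_{r-i}(t)|\,\mathsf P(D\ge i\mid X)]$. Since $W$ vanishes unless $\sigma=\infty$,

$$\mathsf E\Big[\sup_t|e_j(t)|\Big]=\mathbb E_P\Big[W\sup_{t<\sigma}|e_j(t)|\Big]\le\|W\|_{L^2(P)}\,\delta .$$

On $\mathcal M_\eta$, we have $\|W\|_{L^2(P)}\le\eta^{-1/2}$ because $\mathbb E_P[W]=1$. The probabilities $\mathsf P(D\ge i\mid X)$ are bounded by Poisson tails that sum to $\lambda$. On $\mathcal M_{p,C}$, use $\|W\|_{L^2(P)}\le C^{1/p}$ and bound each probability by one. Adding the error of the final average and the bound of Theorem 1 proves both claims. □

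## APPENDIX B

### B.1 Proof of Theorem 3

**Step 1: The records.** Put

$$R=r+1,\qquad b=\lceil4/\delta\rceil,\qquad G=\lceil4R/\delta\rceil,\qquad B=bJ+1,\qquad n_0=2BG^{3N}.$$

For $\gamma\in(0,1/2]$, to be chosen in Step 6, define $\alpha,\beta,\omega$ by

$$1-\alpha=2^{-\gamma/b},\qquad 1-\beta=2^{-(1-\gamma)/b},\qquad \omega=\alpha+(1-\alpha)(1-\beta)\omega .$$

Then $\alpha\le1/b\le\delta/4$ and $\{(1-\alpha)(1-\beta)\}^b=1/2$.

All subjects start on treatment, and events occur at fixed times before $\tau$. Follow-up has $R$ consecutive *stages* of $n_0$ *positions* each. A position is a visit followed by a covariate measurement. The covariate is zero, except at one measurement per stage, called the *exit*, where it is one.

A subject who deviates has the competing event next. A subject who completes all stages has one further, terminal event. The number of events is at most $2Rn_0+1$, which is at most $(R/\delta)^{c_0N}$ for a universal $c_0$.

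A *node* of depth $j$ is a list $h$ of exit positions for the first $j$ stages. Its children are written $(h,s)$.

**Step 2: Closing a node.** To *close* a node with sign $\xi\in\{-1,+1\}$ is to fix the law of the rest of the record, as follows. At depth $R$, the terminal event is $y$ if $\xi=+1$ and $d$ if $\xi=-1$.

At depth $j<R$, we need $B$ pairs of positions

$$s_1^-<s_1^+<s_2^-<s_2^+<\dots<s_B^-<s_B^+$$

in stage $j+1$, where each child $(h,s_i^\pm)$ is already closed with sign $\pm$. The subject passes through *slots* $i=1,\dots,B$ until deviation or exit. In slot $i<B$, the subject deviates with probability $\alpha$ at the visit of $s_i^-$. A subject who does not deviate exits with probability $\beta$. The exit is at $s_i^{-\xi}$ if $i\le b$, and at $s_i^{\xi}$ if $i>b$. Slot $B$ is the same with $(\omega,1)$ in place of $(\alpha,\beta)$. All other visits have propensity one.

This rule has three properties.

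(a) From the start of any slot, the probability of deviating in the current stage is $\omega$. This follows by backward induction from slot $B$. After an adherent decision in slot $i<B$, and before that slot's possible exit, the probability is $(1-\beta)\omega$. This differs from $\omega$ by at most $\alpha$.

(b) Whatever the sign $\xi$, the subject reaches a child of each sign with probability $(1-\omega)/2$. Indeed, slot $b+1$ is reached with probability $1/2$, and (a) applies both there and at slot 1.

(c) Under the intervention, the expected sign of the child is $\xi\{2(1-\beta)^b-1\}=\xi(2^\gamma-1)$. Hence the interventional mean of $2Y-1$ given $h$ is $\xi(2^\gamma-1)^{R-j}$.

**Step 3: The answers.** Every node that is not yet closed keeps a list of candidate positions, initially all $n_0$ positions of its next stage. Discarding a candidate discards that child and its descendants. To *pair* a node is to group its candidates into consecutive pairs, discarding any leftover, and to close the first child of each pair with sign $-$ and the second with sign $+$.

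Begin by pairing all nodes of depth $R-1$. Before round $t$, the retained nodes of depth greater than $R-t$ will be closed, and those of depth $R-t$ will be paired.

Let $Z\in[0,1]^{N_t}$ collect the responses of round $t$. For a closed node $h$, let $z(h)$ be the conditional mean of $Z$ given $h$. Let $z^\dagger(h,s)$ be the value of $Z$ on the record that follows $h$ and deviates at $s$. Partition $[0,1]$ into $G$ intervals of equal length, and call products of these intervals *cells*. Do the following.

1. At each node $h$ of depth $R-t$, classify the pairs $(s^-,s^+)$ by the cell containing $(z^\dagger(h,s^-),z(h,s^-),z(h,s^+))$. Keep only a largest class. Take one of its triples $(z^\dagger,z^-,z^+)$ and set
$$z(h)=\omega z^\dagger+(1-\omega)(z^-+z^+)/2 .$$
2. At each shallower node $h$, in order of decreasing depth, classify the candidates $s$ by the cell containing $(z^\dagger(h,s),z(h,s))$. Keep only a largest class. Take one of its values $(z^\dagger,\bar z)$ and set
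$$z(h)=\omega z^\dagger+(1-\omega)\bar z .$$
3. Pair the nodes of depth $R-t-1$. This closes their retained children, each of which uses its first $B$ remaining pairs.
4. At histories that have deviated or have reached a closed node, answer with the exact conditional mean. At any other history whose current node $h$ is retained, answer $z(h)$. Answer zero at histories that are no longer possible.

Round $t$ divides each list by at most $G^{3N_t}$. Each list is paired once, and $\sum_tN_t\le N$. The choice of $n_0$ therefore leaves at least $B$ pairs whenever a node is closed.

After round $r=R-1$, the root is paired but not closed. Closing it with either sign gives two laws $P^\circ_\pm$, with the same answers. By (c),

$$\Psi(P_+^\circ)-\Psi(P_-^\circ)=(2^\gamma-1)^R. \tag{B.1}$$

**Step 4: Accuracy of the answers.** Fix a round $t$, one of its responses, and either law $P^\circ_\pm$. Later rounds never change the law after a closed node, so the exact answers stay exact. They also never add candidates. Thus every deviation or exit that is finally possible belongs to a class kept in round $t$.

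By (b), the true conditional mean at a reachable node $h$ of depth $R-t$ is within $1/G$ of $z(h)$, whichever sign $h$ received.

Now take a reachable node $h$ of depth $j<R-t$. From the start of any of its slots, (a) shows that the true conditional mean gives weight $\omega$ to values within $1/G$ of $z^\dagger$. It gives weight $1-\omega$ to true conditional means at children, whose values $z(h,s)$ are within $1/G$ of $\bar z$. By induction on decreasing depth, it is therefore within $(R-t+1-j)/G$ of $z(h)$. Inside a slot $i<B$, (a) adds at most $\alpha$. Nothing random happens between slots.

Hence, except inside a slot numbered $B$, all answers are within

$$R/G+\alpha\le\delta/2 \tag{B.2}$$

of the true regression.

**Step 5: Truncation.** Let $F$ be the event that a subject passes through $bJ$ slots in total without deviating and without exiting stage $R$. Define $P_\pm$ from $P^\circ_\pm$ by giving these subjects the competing event next. A slot numbered $B$ is then never reached.

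Under the intervention, $F$ means that fewer than $R$ of $bJ$ independent trials with success probability $\beta$ succeed. A group of $b$ trials contains a success with probability $1-2^{-(1-\gamma)}>1/4$. If $V$ counts such groups among $J$ disjoint groups, then

$$P_\pm(F)\le P^g_\pm(F)\le2^R\,\mathbb E[2^{-V}]\le2^R(7/8)^J\le2^{R-J/6}\le\delta^2/16 .$$

Truncation changes a conditional mean by at most the conditional probability of $F$. By (B.2), each answer is therefore within $\delta/2+P_\pm(F\mid\text{history})$ of the regression under $P_\pm$. This bound is trivial once $F$ has occurred. By Doob's inequality, the supremum of the error has $L^2(P_\pm)$ norm at most

$$\delta/2+2\sqrt{P_\pm(F)}\le\delta .$$

Thus the answers are $\delta$-valid for both laws. Truncation lowers each risk by between $0$ and $\delta^2/16$, so (B.1) gives

$$\Psi(P_+)-\Psi(P_-)\ge(2^\gamma-1)^R-\delta^2/16. \tag{B.3}$$

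**Step 6: The weights.** A subject passes through at most $bJ$ slots, so $W\le(1-\alpha)^{-bJ}=2^{\gamma J}$. For $\mathcal M_\eta$, take $\gamma=\min\{1/2,\lambda/(J\log2)\}$. Then $W\le1/\eta$ and

$$2^\gamma-1\ge\gamma\log2\ge\min\{1/3,\lambda/J\}.$$

This proves (4.1).

For $\mathcal M_{p,C}$, take $\gamma=1/(2p-1)$. Then $x=(1-\alpha)^{-(p-1)}$ satisfies $x=(1-\beta)^{-1/2}\le\sqrt2$. Under the intervention, the number of slots is dominated by a sum of $R$ independent geometric variables on $\{1,2,\dots\}$ with parameter $\beta$. Therefore

$$\mathbb E_{P_\pm}[W^p]\le\Big(\frac{\beta x}{1-(1-\beta)x}\Big)^R=(1+x)^R\le(5/2)^R .$$

Let the baseline covariate be one with probability $w=\min\{1,C-1\}(2/5)^R$. Apply the construction in that stratum, and give all other subjects the competing event as their first event. Answer exactly for those subjects, and answer the overall mean by the corresponding mixture.

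The answers remain $\delta$-valid, and now $\mathbb E[W^p]\le1+w(5/2)^R\le C$. The difference in (B.3) is multiplied by $w$. Since

$$\tfrac25(2^\gamma-1)\ge\frac{2\log2}{5(2p-1)}\ge\frac1{8p},$$

inequality (4.2) follows. □

### B.2 Proof of Theorem 4

Write $x=\log(1/\varepsilon)$. With $\delta$-valid answers, Algorithm 1 satisfies the assumptions of Theorem 2. In $\mathcal M_\eta$, take the least $r$ with $\lambda^r/r!\le\varepsilon$. Stirling's formula gives $r\sim x/\log x$. In $\mathcal M_{p,C}$, take $r=\lceil\log_p(C/\varepsilon)\rceil$. In both cases the error is at most $\varepsilon/2+o(\varepsilon)$, because $\kappa>1$.

Conversely, suppose that error at most $\varepsilon$ is achieved for all $K$, with $r$ rounds and a bounded number of responses. Choose $K$ large enough for Theorem 3. The procedure returns the same value for $P_+$ and $P_-$, so their risks differ by at most $2\varepsilon$.

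In $\mathcal M_\eta$, we may assume $r\le x$, since otherwise there is nothing to prove. Then $J$ is of order $x$. For small $\varepsilon$, (4.1) gives $(\lambda/J)^{r+1}\le3\varepsilon$, and hence

$$r+1\ge\frac{x-\log3}{\log x+O(1)} .$$

In $\mathcal M_{p,C}$, (4.2) gives $\min\{1,C-1\}(8p)^{-(r+1)}\le3\varepsilon$. Taking logarithms gives the stated bound. □

## APPENDIX C

### C.1 Proof of Theorem 5

Write $a_n^2=\log(2|\mathcal Q|/\nu)/n$. Every response used by the algorithm has the form $Z_{q''}$ with $q''\in\mathcal Q\cup\{1/2\}$. We have $|\Gamma_{q,q'}(Z_{q''})|\le2M\le2$ and $PM^2=\|q-q'\|_*^2$. Bernstein's and Hoeffding's inequalities, with a union bound, give a universal $c_2$ such that, with probability at least $1-\nu$,

$$|(\mathbb P_n-P)\Gamma_{q,q'}(Z_{q''})|\le\tfrac1{16}\|q-q'\|_*^2+c_2^2a_n^2,\qquad |(\mathbb P_n-P)Z_{q''}|\le c_2a_n \tag{C.1}$$

for all $q,q',q''$. We work on this event.

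Let $Z^{(j)}=Z_{Q^{(j-1)}}$ and $u_j=\|\hat Z^{(j)}-Z^{(j)}\|_{L^2(P)}$, so that $u_1=0$. Fix $j<r$, and choose $q^*\in\mathcal Q$ with $\|q^*-Q^{(j)}\|_*\le\zeta$.

Setting $\rho_x=\infty$ for $x\ge M$ makes $\rho_x$ a stopping time. Where it is finite, $\mathbb E_P[Z^{(j)}\mid\mathcal F_{\rho_x}]=Q^{(j)}(\rho_x)$. By Fubini's theorem and the Cauchy–Schwarz inequality, $P\Gamma_{q,q'}(\hat Z^{(j)})$ differs from

$$P\int_0^Ms_x\,(q^*-q)(\rho_x)\,dx-\tfrac14\|q-q'\|_*^2 \tag{C.2}$$

by at most

$$\|q-q'\|_*(u_j+\zeta)\le\tfrac1{16}\|q-q'\|_*^2+4(u_j+\zeta)^2 .$$

If $q=q^*$, the integral in (C.2) is zero. If $q'=q^*$, right-continuity makes its integrand at least $x$, so the integral is at least $M^2/2$.

Put $\Delta=c_2^2a_n^2+4(u_j+\zeta)^2$. Together with (C.1), these facts give

$$\max_{q'}\mathbb P_n\Gamma_{q^*,q'}(\hat Z^{(j)})\le\Delta,\qquad 
\mathbb P_n\Gamma_{q,q^*}(\hat Z^{(j)})\ge\tfrac18\|q-q^*\|_*^2-\Delta .$$

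By (5.1), $\|\hat Q^{(j)}-q^*\|_*^2\le16\Delta$. Hence $e=\hat Q^{(j)}-Q^{(j)}$ satisfies

$$\|e\|_*\le4c_2a_n+8u_j+9\zeta .$$

By Lemma 1,

$$u_{j+1}^2=\mathsf E[e(\sigma_1)^2\mathbb 1\{D\ge1\}]\le\mathbb E_P\Big[W\sup_{t<\sigma}e(t)^2\Big]\le\|e\|_*^2/\eta .$$

Iterating bounds $u_r$ by a universal multiple of $(8/\sqrt\eta)^r(a_n+\zeta)$. Since $|\hat\Psi-\Psi_r|\le c_2a_n+u_r$, Theorem 1 gives the stated inequality.

For $r=\lceil\log n/\log\log n\rceil$, we have $(8/\sqrt\eta)^r=n^{o(1)}$ and $\lambda^r/r!=n^{-1+o(1)}$. Taking $\nu=1/n$ proves the last claim. □

### C.2 Proof of Theorem 6

Fix an integer $m>(1+\eta)/(1-\eta)$, and let $\phi(x)=\max\{m-|x|,0\}$. Draw $U\in\{-m,\dots,K+m\}$ with probabilities proportional to $\eta$ for $U\le0$ and to $1$ for $U\ge1$.

Events occur at fixed times, and $A(0)=1$. For $0\le k<K$, put $L_k=L(T_{(k)})=\phi(k-U)$ and $A_k=A(T_{(k)})$, where $T_{(0)}=0$. For $1\le k<K$, event $k$ is a visit with propensity $\eta$ if $k=U$, and a covariate measurement otherwise. Event $K$ is $y$ or $d$ according to an independent fair coin.

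This law belongs to $\mathcal M_\eta$. We have $\Psi=1/2$, and the linear models hold with all slopes zero.

Only the treated slopes $\hat\theta_k$ enter the event-indexed estimate, which equals $\frac12+\hat\theta_0\,\mathbb P_nL_0$. They satisfy

$$\hat\theta_{K-1}=\frac{\mathbb P_n[A_{K-1}L_{K-1}(Y-\frac12)]}{\mathbb P_n[A_{K-1}L_{K-1}^2]},\qquad 
\hat\theta_k=\hat\theta_{k+1}\frac{\mathbb P_n[A_kL_kL_{k+1}]}{\mathbb P_n[A_kL_k^2]}\quad(k<K-1).$$

The probability of $\{U=j,\ A_k=1\}$ is proportional to $\eta$ for $j\le k$ and to $1$ for $j>k$. The population value of the second ratio is therefore

$$\varrho=\frac{(1+\eta)\sum_{i=1}^{m-1}i(i+1)}{\eta m^2+(1+\eta)\sum_{i=1}^{m-1}i^2}$$

for every $k$. The numerator exceeds the denominator by $\frac m2\{(1-\eta)m-(1+\eta)\}>0$, so $\varrho>1$.

Put $\varrho_1=(1+\varrho)/2$ and $K=\lceil2\log n/\log\varrho_1\rceil$. The variables $L_0$, $A_kL_k^2$ and $A_kL_kL_{k+1}$ are bounded and have means of order $1/K$. By Hoeffding's inequality, with probability tending to one, all $K-1$ empirical ratios exceed $\varrho_1$ and $\mathbb P_nL_0$ is at least half its mean.

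Given the covariates and treatments, the central limit theorem shows that $\hat\theta_{K-1}\{n\mathbb P_n[A_{K-1}L_{K-1}^2]\}^{1/2}$ converges in law to $N(0,1/4)$. In particular, $|\hat\theta_{K-1}|\ge1/n$ with probability tending to one. On these events, the absolute error is at least a constant times $\varrho_1^{K-1}/(nK)$, which tends to infinity. This proves part 1.

By (3.1), every $Q^{(j)}$ with $j\ge1$ equals $1/2$ before the terminal event and $Y$ from then on. Let $\mathcal Q$ consist of the processes equal to $\frac12+\theta_kL_k$ on $[T_{(k)},T_{(k+1)})$ for $k<K$, and to $Y$ afterwards, where

$$\theta_k\in\{i/(2mn):i=-n,\dots,n\}.$$

This class contains every such $Q^{(j)}$, and $\log|\mathcal Q|=O(\log^2n)$. Part 2 follows from Theorem 5. □
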